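# Consistent closed-loop identification from sampled data with a Gauss–Markov reference: actuator saturation makes the continuous-time plant identifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a continuous-time controller the plant input is unknown between samples, and refined instrumental variable estimators are in general inconsistent. This paper shows that the intersample behavior is not needed when the loop is stationary and the reference is Gaussian, has a known rational spectrum, and is independent of the disturbances. Expected values of suitably reweighted samples are then exact continuous-time trajectories of the plant, for any unknown causal controller. If the input is bounded and correlated with the reference, they determine the whole transfer function, rational or not. The sampling period is arbitrary if the reference poles are real, and must avoid a discrete set otherwise. For rational plants of known orders and ergodic data, a non-iterative estimator is strongly consistent, with no exceptional parameter values. The nonlinearity matters: with a stable rational plant, a linear controller of unrestricted order, and Gaussian noise of unknown nonsingular spectrum, the samples locally determine the plant only at the mirrored reference poles. For a first-order reference and weakly dependent data, the worst-case sample size for a fixed small parameter error is $\exp(\Theta(M^2))$, where $M$ is the normalized saturation level.

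## 1 Introduction

To estimate a continuous-time model from samples, one normally has to specify what the input does between them. Under digital control, the hold device supplies this information. An analog controller does not, because the input it generates depends on the unknown plant and on the disturbance.

González, Pan, Rojas and Welsh [1], building on [2], showed that the refined instrumental variable estimators SRIVC and CLSRIVC are not generically consistent under a continuous-time controller. They also showed that oversampling reduces the bias. These results concern two algorithms, and leave open whether the samples determine the plant at all when the controller is unknown.

Known remedies restrict the signals or the sampling. Multisine excitation fixes the steady-state intersample behavior of linear systems [3,4]. Covariance matching uses a finite-dimensional model of the plant input [5]. The consistent continuous-time instrumental variable estimator of [6] uses random sampling gaps with a known density. For linear Lévy-driven systems with measured state, the stationary distribution generically determines the drift up to a time scale [7]. To our knowledge, no earlier result gives exact identification from uniform samples with a random reference, an unknown nonlinear continuous-time controller, and no noise model.

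This paper gives such a result for stationary loops with a Gauss–Markov reference (Assumptions 1 and 2 below). Its contributions are:

- we show that the distribution of the samples yields exact, noise-free, continuous-time trajectories of the plant;
- we prove that these trajectories determine the plant, which may be unstable or infinite-dimensional, whenever the input is bounded and correlated with the reference. For a first-order reference, the joint law of the three signals *at one instant* suffices;
- we give a closed-form estimator that, under the same condition and ergodicity, is consistent for every rational plant of known orders;
- for linear controllers of unrestricted order, under the conditions of Theorem 9, we prove that a stable plant with $n+m+1$ parameters is identifiable if and only if the reference has at least $n+m+1$ poles; and
- for a first-order reference and weakly dependent data, we show that the worst-case sample size is exponential in the squared saturation level.

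Several ingredients have precedents. Moment conditions built from Markov generators and their eigenfunctions are due to Hansen and Scheinkman [8] and Kessler and Sørensen [9]. There the Markov process is the object being estimated, whereas here only the reference is Markov. The linear part of our basic identity is the Sylvester equation of moment matching [10]. It is also classical that nonlinear regulators can make discrete-time closed-loop data informative [11]. The obstacle in that case is collinearity of input and output, while here it is sampling.

Section 2 describes the setting and Section 3 the estimator. Sections 4 and 5 treat nonlinear and linear controllers. Section 6 studies the sample complexity, Section 7 gives an example, and Section 8 concludes.

## 2 Closed-loop setting

Consider the single-input single-output plant

$$\alpha*y=\beta*u+v, \tag{1}$$

where $\alpha\neq0$ and $\beta$ are finite signed measures on $[0,\infty)$ and $v$ is a disturbance. Its transfer function is $G=\hat\beta/\hat\alpha$, the ratio of the Laplace transforms. This covers delays, distributed systems and unstable systems. A *stable* plant is written with $\hat\alpha=1$, so that $y=G(p)u+v$, where $p=d/dt$.

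A *rational* plant has $\hat\alpha=A/L$ and $\hat\beta=B/L$, where $L$ is a Hurwitz polynomial of degree $n$ and

$$A(p)=p^n+a_{n-1}p^{n-1}+\dots+a_0,\qquad B(p)=b_mp^m+\dots+b_0$$

are coprime, with $n\ge1$ and $n\geq m$. Its parameter vector is $\theta=[a_0,\dots,a_{n-1},b_0,\dots,b_m]^\top$.

With $t_k=kh$, the data are

$$r_k=r(t_k),\qquad u_k=u(t_k)+e^u_k,\qquad y_k=y(t_k)+e^y_k,$$

where $r$ is the reference and $e^u,e^y$ are measurement errors. Nothing is observed between samples, not even the reference.

**Assumption 1.** The reference is $r=\mathbf c^\top\mathbf x$, where $\mathbf x(t)\sim\mathcal N(0,I_d)$ is the stationary solution of $d\mathbf x=-\Lambda\mathbf x\,dt+\mathbf b\,dW$, with $W$ a Wiener process. The eigenvalues of $\Lambda$ have positive real parts. The realization $\rho(\tau)=\mathbf c^\top e^{-\Lambda|\tau|}\mathbf c$ of the covariance of $r$ is minimal and known. The matrix $\mathbf O$ with rows $\mathbf c^\top e^{-\Lambda lh}$, $l=0,\dots,d-1$, is nonsingular.

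Every zero-mean stationary Gaussian process with a rational spectral density has such a realization. The matrix $\mathbf O$ is nonsingular unless two eigenvalues of $\Lambda$ differ by a nonzero multiple of $2\pi i/h$. No condition links $h$ to the plant or the controller. When $d=1$ we scale $r=\mathbf x$ and write $\Lambda=\lambda$; this rate can be read from the correlation $e^{-\lambda h}$ of successive samples.

**Assumption 2.** The process $(\mathbf x,u,y,v)$ is measurable, square integrable and stationary in continuous time. The increments of $W$ after time $t$ are independent of $\mathcal F_t=\sigma\{\mathbf x(\tau),u(\tau),y(\tau):\tau\le t\}$. The disturbance $v$ and the square-integrable errors $e^u,e^y$ are each independent of the process $\mathbf x$.

The controller thus only has to be causal and to operate in a stationary regime. It may be nonlinear, infinite-dimensional or noisy. It may also receive other stationary inputs, so $r$ can be a probing signal added to a set-point.

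**Remark 1.** Setting 1 of [1] holds the reference and the disturbance constant between sampling instants. Assumption 2 instead requires that nothing inside the loop be locked to the sampling clock. Our results therefore concern the same analog loop, under a different excitation.

Identifiability needs only these two assumptions. For estimation we use two more, stated for $\mathbf z_k=[r_k,u_k,y_k]^\top$.

**Assumption 3.** The sequence $\mathbf z_k$ is stationary and ergodic.

**Assumption 4.** We have $\|\mathbf z_k\|_{L^8}\le K$. For each $l\ge1$ there is an $l$-dependent sequence $\mathbf z^l_k$ with $\|\mathbf z_k-\mathbf z_k^l\|_{L^8}\le K/l^2$, whose first entry has the law of $r_k$.

Assumption 4 is a fading-memory condition and is used only for rates. Throughout, $\kappa$ denotes positive constants that may change from line to line.

## 3 Virtual trajectories and the proposed estimator

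Let $\hat{\mathbf x}_k=\mathbf O^{-1}[r_k,\dots,r_{k+d-1}]^\top$, and let $\mathbf P$ be its known covariance. For $\xi\in\mathbb C^d$, define the instrument

$$\zeta_k(\xi)=\exp\big(\xi^\top\hat{\mathbf x}_k-\tfrac12\xi^\top\mathbf P\xi\big)-1$$

and the functions

$$U(\xi)=\mathbb E\{u_k\zeta_k(\xi)\},\qquad Y(\xi)=\mathbb E\{y_k\zeta_k(\xi)\}.$$

Both are entire, by the Cauchy–Schwarz inequality and dominated convergence, and both vanish at the origin. For real $\xi$, the *virtual trajectories* are

$$U_\xi(t)=U(e^{\Lambda^\top t}\xi),\qquad Y_\xi(t)=Y(e^{\Lambda^\top t}\xi),\qquad t\in\mathbb R.$$

Differentiation in $t$ corresponds to the operator $\mathcal D=(\Lambda^\top\xi)^\top\nabla_\xi$. Hence these trajectories and all their derivatives are bounded on every left half-line.

We use an elementary fact about functions $f$ with this boundedness property. If $\hat\gamma=P/L$ is proper and $L$ is Hurwitz, then

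$$L(p)(\gamma*f)=P(p)f,\qquad\text{and}\qquad \gamma*f=0\iff P(p)f=0. \tag{2}$$

The equivalence holds because no nonzero solution of $L(p)w=0$ is bounded on a left half-line.

**Lemma 2.** Under Assumptions 1 and 2, for every real $\xi$,

$$\alpha*Y_\xi=\beta*U_\xi. \tag{3}$$

For a rational plant, $A(\mathcal D)Y=B(\mathcal D)U$. Moreover, with $\bar u(x)=\mathbb E\{u(t)\mid\mathbf x(t)=x\}$,

$$U(\xi)=\mathbb E\{\bar u(\mathbf x(t)+\xi)\}-\mathbb E\{\bar u(\mathbf x(t))\}. \tag{4}$$

*Proof.* Put $\psi(\xi,x)=\exp(\xi^\top x-\xi^\top\xi/2)-1$. The vector $\hat{\mathbf x}_k-\mathbf x(t_k)$ is a Wiener integral over times after $t_k$. It is therefore independent of $\mathcal F_{t_k}$ and has covariance $\mathbf P-I$, so

$$\mathbb E\{\zeta_k(\xi)\mid\mathcal F_{t_k}\}=\psi(\xi,\mathbf x(t_k)).$$

The measurement errors contribute nothing, since $\zeta_k$ is a zero-mean function of the process $\mathbf x$. By stationarity,

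$$U(\xi)=\mathbb E\{u(t)\psi(\xi,\mathbf x(t))\}\quad\text{for every real }t,$$

and likewise for $Y$. Since $1+\psi(\xi,\cdot)$ is the density of $\mathcal N(\xi,I)$ with respect to $\mathcal N(0,I)$, this proves (4).

Given $\mathcal F_{t-\tau}$ with $\tau\ge0$, the state $\mathbf x(t)$ is Gaussian with mean $e^{-\Lambda\tau}\mathbf x(t-\tau)$ and covariance $I-e^{-\Lambda\tau}e^{-\Lambda^\top\tau}$. Thus

$$\mathbb E\{\psi(\xi,\mathbf x(t))\mid\mathcal F_{t-\tau}\}=\psi\big(e^{-\Lambda^\top\tau}\xi,\mathbf x(t-\tau)\big).$$

As $u(t-\tau)$ is $\mathcal F_{t-\tau}$-measurable,

$$\mathbb E\{u(t-\tau)\psi(\xi,\mathbf x(t))\}=U(e^{-\Lambda^\top\tau}\xi), \tag{5}$$

and likewise for $y$. Multiply (1) by $\psi(\xi,\mathbf x(t))$ and take expectations. The disturbance drops out, and Fubini's theorem gives

$$\int Y(e^{-\Lambda^\top\tau}\xi)\,\alpha(d\tau)=\int U(e^{-\Lambda^\top\tau}\xi)\,\beta(d\tau).$$

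Replacing $\xi$ by $e^{\Lambda^\top t}\xi$ gives (3). For a rational plant, apply $L(p)$, use (2), and set $t=0$. The resulting identity extends to complex $\xi$ by analyticity. $\square$

Equation (5) is the reason no interpolation is needed: delaying the input by any amount, including a fraction of $h$, is equivalent to changing the instrument.

Now let $\hat U$ and $\hat Y$ be the averages of $u_k\zeta_k$ and $y_k\zeta_k$ over $k=1,\dots,N$. For $R>0$, let $\|F\|_R^2$ be the mean of $|F|^2$ on the torus $|\xi_1|=\dots=|\xi_d|=R$. Monomials are orthogonal in this norm. Define

$$\varphi=[-Y,\dots,-\mathcal D^{n-1}Y,\;U,\dots,\mathcal D^mU]^\top,$$

and define $\hat\varphi$ in the same way from $\hat U$ and $\hat Y$. The proposed estimator solves one linear least-squares problem:

$$\hat\theta_N=\arg\min_{\vartheta\in\mathbb R^{n+m+1}}\big\|\mathcal D^n\hat Y-\hat\varphi^\top\vartheta\big\|_R. \tag{6}$$

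For $d=1$, the $j$th Taylor coefficient of $\hat U$ is $\hat U[j]=\frac1{Nj!}\sum_ku_kH_j(r_k)$, where $H_j$ is the probabilists' Hermite polynomial. Then (6) minimizes

$$\sum_{j\ge1}R^{2j}\big(A_\vartheta(j\lambda)\hat Y[j]-B_\vartheta(j\lambda)\hat U[j]\big)^2,$$

so it is an instrumental variable method with instruments $H_j(r_k)$.

The error of (6) is governed by

$$s_0=\min_{|\tilde\theta|=1}\|\varphi^\top\tilde\theta\|_R,\qquad \Delta_N=\sum_{i=0}^n\big(\|\mathcal D^i(\hat U-U)\|_R+\|\mathcal D^i(\hat Y-Y)\|_R\big).$$

**Lemma 3.** Let the plant be rational and let Assumptions 1 and 2 hold. If $\chi(\mathcal D)U\neq0$ for every nonzero polynomial $\chi$ of degree at most $n+m$, then $s_0>0$. If $s_0>0$ and $\Delta_N\le s_0/2$, the minimizer in (6) is unique and

$$|\hat\theta_N-\theta|\le2(1+|\theta|)\Delta_N/s_0 .$$

*Proof.* A vector $\tilde\theta\ne0$ defines polynomials $\tilde A$ and $\tilde B$ of degrees at most $n-1$ and $m$, with $\varphi^\top\tilde\theta=\tilde B(\mathcal D)U-\tilde A(\mathcal D)Y$. By Lemma 2,

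$$A(\mathcal D)\,\varphi^\top\tilde\theta=\chi(\mathcal D)U,\qquad \chi=A\tilde B-B\tilde A. \tag{7}$$

Coprimeness gives $\chi\ne0$, which proves the first claim.

For the second, $\|\hat\varphi^\top\tilde\theta\|_R\ge(s_0-\Delta_N)|\tilde\theta|$ for all $\tilde\theta$. The function $\hat\varphi^\top(\hat\theta_N-\theta)$ is an orthogonal projection of $\mathcal D^n\hat Y-\hat\varphi^\top\theta$. The latter has norm at most $(1+|\theta|)\Delta_N$, because $\mathcal D^nY=\varphi^\top\theta$. $\square$

## 4 Analysis for nonlinear controllers

The excitation condition of this section is that $\bar u$ is not almost everywhere equal to a polynomial. It holds whenever

$$u\text{ is bounded}\quad\text{and}\quad\mathbb E\{u(t)r(t)\}\ne0, \tag{8}$$

since $\bar u$ is then bounded and nonconstant. For a stable plant, the second condition may be replaced by $\mathbb E\{y(t)r(t)\}\ne0$. Indeed, a constant $\bar u$ would give $U=0$, hence $Y=0$ by (3), and hence $\mathbb E\{y\mathbf x\}=\nabla Y(0)=0$.

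**Lemma 4.** Let Assumptions 1 and 2 hold, and suppose $\bar u$ is not a polynomial. Then:

1. $\chi(\mathcal D)U\ne0$ for every nonzero polynomial $\chi$.
2. Suppose also that $\bar u$ has polynomial growth. If a finite signed measure $\delta$ on $[0,\infty)$ satisfies $\delta*U_\xi=0$ for all real $\xi$, then $\delta=0$.

*Proof of Statement 1.* The operator $\mathcal D$ preserves the homogeneous polynomials of degree $j$. Its eigenvalues on this space are sums of $j$ eigenvalues of $\Lambda$, and their real parts tend to infinity with $j$. Hence $\chi(\mathcal D)$ is invertible on this space for all large $j$, and $\chi(\mathcal D)U=0$ would force $U$ to be a polynomial.

The Taylor coefficients of $U$ are $\mathbb E\{\bar u(\mathbf x)H_\nu(\mathbf x)\}/\nu!$ for multi-indices $\nu\ne0$. By completeness of the Hermite polynomials, $\bar u$ would be a polynomial too. $\square$

*Proof of Statement 2.* By (4), $|U(\xi)|\le\kappa(1+|\xi|)^\ell$ on $\mathbb R^d$ for some $\ell\geq0$. Choose $0<\mu_-<\mu_+$ with the real parts of the eigenvalues of $\Lambda$ strictly between them. Choose an integer $J\geq0$ with $(J+1)\mu_->\ell\mu_+$.

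Let $T$ be the Taylor polynomial of $U$ of degree $J$, and let $\chi$ be the characteristic polynomial of $\mathcal D$ on polynomials of degree at most $J$. Then $\chi(\mathcal D)T=0$. Define a measure $\gamma$ by $\hat\gamma(s)=\chi(s)/(s+1)^{\deg\chi}$. For fixed real $\xi$, put $V=\gamma*U_\xi$ and $T_\xi(t)=T(e^{\Lambda^\top t}\xi)$.

The growth bound gives $V(t)=O(e^{\ell\mu_+t})$ as $t\to+\infty$. By (2), $V=\gamma*(U_\xi-T_\xi)$, so $V(t)=O(e^{(J+1)\mu_-t})$ as $t\to-\infty$. Thus $e^{-\sigma t}V(t)$ is integrable for some $\sigma>0$.

Since $\delta*V=\gamma*\delta*U_\xi=0$, the two-sided Laplace transform of $V$ satisfies $\hat\delta\hat V=0$ on the line $\operatorname{Re}s=\sigma$. If $\delta\ne0$, the analytic function $\hat\delta$ has only isolated zeros on that line, so $V=0$. Then (2) gives $\chi(p)U_\xi=0$. As $\xi$ was arbitrary, $\chi(\mathcal D)U=0$, contradicting Statement 1. $\square$

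We can now state the main result.

**Theorem 5.** Let Assumptions 1 and 2 hold. Suppose that (8) holds or, more generally, that $\bar u$ has polynomial growth and is not a polynomial. Then the law of

$$(u_k,\;y_k,\;r_k,\dots,r_{k+d-1})$$

determines $G$. That is, every loop that satisfies Assumptions 1 and 2 with the same reference model, and produces the same law, has the same plant transfer function.

If the plant is stable and (8) holds, then for any real $\xi$ with $U(\xi)\ne0$,

$$G(s)=\frac{\int_{-\infty}^{\infty}e^{-st}\,Y(e^{\Lambda^\top t}\xi)\,dt}{\int_{-\infty}^{\infty}e^{-st}\,U(e^{\Lambda^\top t}\xi)\,dt} \tag{9}$$

for $0<\operatorname{Re}s<\min\operatorname{Re}\operatorname{eig}\Lambda$, apart from isolated zeros of the denominator.

*Proof.* A second loop, with plant $(\alpha',\beta')$, has the same functions $U$ and $Y$. Put $\delta=\alpha'*\beta-\alpha*\beta'$. Applying (3) to both loops gives

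$$\delta*U_\xi=\alpha'*\alpha*Y_\xi-\alpha*\alpha'*Y_\xi=0.$$

Lemma 4 yields $\delta=0$, which means $G'=G$.

Under (8), the function $U_\xi$ is bounded and nonzero. It is $O(e^{\mu t})$ as $t\to-\infty$ for every $\mu<\min\operatorname{Re}\operatorname{eig}\Lambda$. Taking two-sided Laplace transforms in $Y_\xi=\beta*U_\xi$ gives (9). $\square$

**Theorem 6.** Let the plant be rational, let Assumptions 1 to 3 hold, and suppose that $\bar u$ is not a polynomial, for instance because (8) holds. Then $\hat\theta_N\to\theta$ almost surely, for every $R>0$. If Assumption 4 also holds, then $\hat\theta_N-\theta=O_{\mathbb P}(N^{-1/2})$.

*Proof.* Lemmas 3 and 4 give $s_0>0$. By Lemma 11 in the Appendix, $\Delta_N\to0$ almost surely, and $\mathbb E\Delta_N^2=O(1/N)$ under Assumption 4. Both claims follow from the bound in Lemma 3. $\square$

Theorem 6 excludes no parameter values, requires no stability of the plant, and involves no iteration. The plant order can also be left unspecified.

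**Corollary 7.** Assume the hypotheses of Theorem 5 and Assumption 3. Let the plant be stable, with impulse response $g$ in a known compact set $\mathcal G\subset L^1[0,\infty)$. Then any minimizers $\hat g_N$ over $g'\in\mathcal G$ of

$$\sup_{\xi\in\mathbb R^d,\,|\xi|\le1}\Big|\hat Y(\xi)-\int_0^\infty g'(\tau)\,\hat U(e^{-\Lambda^\top\tau}\xi)\,d\tau\Big|$$

converge to $g$ in $L^1$ almost surely.

*Proof.* We have $\|e^{-\Lambda\tau}\|\le1$, since $I-e^{-\Lambda\tau}e^{-\Lambda^\top\tau}$ is a covariance. By Lemma 11, the criterion converges uniformly on $\mathcal G$ to the same expression with $U$ and $Y$. This limit is continuous in $g'$ and vanishes at $g$.

If it vanishes at $g'$, the entire function $\int(g-g')(\tau)U(e^{-\Lambda^\top\tau}\xi)\,d\tau$ vanishes on a real ball, and hence everywhere. Lemma 4 then gives $g'=g$. Compactness completes the proof. $\square$

Identifiability also holds for a class of non-Gaussian references.

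**Proposition 8.** Replace Assumption 1 and the condition on $W$ by the following: $r=\mathbf x$ is a reversible Markov process with respect to $\mathcal F_t$, with known semigroup $e^{-\tau\mathcal L}$ on $L^2$ of its stationary law, and every bounded eigenfunction of $\mathcal L$ is constant. If $\bar u$ is bounded and nonconstant, the law of $(r_k,u_k,y_k)$ determines $G$.

*Proof.* Center $\bar u$ and $\bar y=\mathbb E\{y\mid r\}$. The centered functions are determined by the stated law. The conditioning used for (5), together with reversibility, gives

$$\mathbb E\{u(t-\tau)f(r(t))\}=\langle e^{-\tau\mathcal L}\bar u,f\rangle$$

for every zero-mean $f\in L^2$. Hence $\hat\alpha(\mathcal L)\bar y=\hat\beta(\mathcal L)\bar u$. A different plant with the same law would give $\hat\delta(\mathcal L)\bar u=0$ with $\delta\neq0$.

The spectral measure of $\bar u$ has no atom at zero, because $\lim_{\tau\to\infty}e^{-\tau\mathcal L}\bar u$ is bounded, invariant and centered. It is therefore carried by the countably many zeros of $\hat\delta$ in $(0,\infty)$. It has an atom at one of them, say $\mu$, a zero of multiplicity $j$.

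The function $\hat\delta(s)/(s-\mu)$ is the transform of the integrable function $-\int_{(t,\infty)}e^{\mu(t-\tau)}\delta(d\tau)$, $t\geq0$. Repeating this, $\hat\delta_1=\hat\delta/(s-\mu)^j$ is the transform of a finite measure. Consequently $\hat\delta_1(\mathcal L)\bar u$ is bounded. But it is a nonzero eigenfunction with eigenvalue $\mu>0$, a contradiction. $\square$

An example is the birth–death process with constant birth rate and linear death rate. It is piecewise constant, and its eigenfunctions are the Charlier polynomials.

## 5 Analysis for linear controllers

Now let the plant be rational and let $u=C(p)(r-y)$, where $C$ is proper, rational and stabilizing. With $Q=C/(1+GC)$, the data satisfy

$$[u_k,y_k]^\top=\big\{[1,G(p)]^\top Q(p)r(t)\big\}_{t=t_k}+\eta_k,$$

where $\eta$ collects the effects of the disturbance and the measurement errors. Here $\bar u$ is affine, so Section 4 does not apply. Write $D(s)=\det(sI-\Lambda)$, and let $\Phi_\eta$ be the Fourier series of the covariances of $\eta$.

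**Theorem 9.** Let Assumptions 1 to 3 hold, and suppose $Q$ has no zero in common with $D$.

1. If $d\ge n+m+1$, the conclusions of Theorem 6 hold.
2. Suppose the plant is stable, and $\eta$ is stationary, Gaussian and independent of $\mathbf x$, with $\Phi_\eta\succeq\epsilon I$ for some $\epsilon>0$. For every $\theta'$ near $\theta$, the following are equivalent:
   - (a) the plant $G'=B'/A'$, with some stabilizing linear time-invariant controller (not necessarily rational) and some noise satisfying Assumption 2, produces the same law of the entire sequence $\{\mathbf z_k\}$;
   - (b) $D$ divides $AB'-A'B$, that is, $G'=G$ at the eigenvalues of $\Lambda$, counted with multiplicity.

   In particular, if $d\le n+m$, no estimator is consistent for all these loops.

*Proof of Statement 1.* Since $\mathbb E\{r(t-\tau)\psi(\xi,\mathbf x(t))\}=\xi^\top e^{-\Lambda\tau}\mathbf c$, we have

$$U(\xi)=\xi^\top Q(\Lambda)\mathbf c,\qquad \chi(\mathcal D)U(\xi)=\xi^\top\chi(\Lambda)Q(\Lambda)\mathbf c.$$

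The matrix $Q(\Lambda)$ is invertible, and $\mathbf c$ is cyclic for $\Lambda$ by minimality. Therefore

$$\chi(\mathcal D)U=0\iff D\text{ divides }\chi. \tag{10}$$

For $d>n+m$, Lemma 3 gives $s_0>0$, and the proof of Theorem 6 applies. $\square$

*Proof of Statement 2.* Under (a), Lemma 2 applied to both loops gives $(AB'-A'B)(\mathcal D)U=0$. Thus (b) follows from (10).

Conversely, assume (b). We first match the sampled cross-covariances with the reference. Let $g,g',q$ be the impulse response measures of $G,G',Q$, and let $\|\cdot\|$ denote total variation. The two-sided transform of $\rho$ is $\Pi(s)/[D(s)D(-s)]$, where $\Pi\neq0$ has degree at most $2d-2$.

Put $f=(g'-g)*q*\rho$. By (b), its transform has only stable poles, and its relative degree is at least two. Thus $f$ is continuous, decays exponentially, and vanishes on $(-\infty,0]$.

Choose a smooth function $\phi$ with compact support in $(-h/2,h/2)$ such that

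$$\{A'(p)\Pi(p)\phi\}(0)=0,\qquad\{B'(p)\Pi(p)\phi\}(0)=1.$$

These are independent linear conditions on the derivatives of $\phi$ at zero, since $A'\Pi$ and $B'\Pi$ are linearly independent. We can therefore take $\phi$ to be a fixed cutoff times a polynomial that depends continuously on $\theta'$. Define

$$w(\tau)=\sum_{k\ge1}f(kh)\phi(\tau-kh),\qquad q'=q-A'(p)D(p)D(-p)w.$$

The kernel $q'$ is causal and decays exponentially. Moreover,

$$(q'-q)*\rho=-A'(p)\Pi(p)w,\qquad (g'*q'-g*q)*\rho=f-B'(p)\Pi(p)w.$$

Both right-hand sides vanish at every integer multiple of $h$. With $Q'=\hat q'$, the samples of $[1,G']^\top Q'r$ and $[1,G]^\top Qr$ thus have the same cross-covariances with $\{r_k\}$.

Next we match the autocovariances. Since $S=\sup_\tau\sum_k|\rho(kh+\tau)|$ is finite,

$$\sum_k|f(kh)|\le S\|q\|\,\|g'-g\|\to0\qquad\text{as }\theta'\to\theta.$$

Hence $\|q'-q\|\to0$. The same bound shows that the sampled autocovariances of the two reference-driven parts approach each other in $\ell^1$. Their spectra $\Phi$ and $\Phi'$ therefore approach each other uniformly. For $\theta'$ near $\theta$,

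$$\Phi_{\eta'}:=\Phi_\eta+\Phi-\Phi'\succeq\tfrac\epsilon2I.$$

In the second loop, take $v'=0$. Take Gaussian measurement errors $\eta'$, independent of $\mathbf x$, with this spectrum and the mean of $\eta$. Use the internal model controller $u=Q'(r-y+G'u)$. It is stabilizing because $G'$ and $Q'$ are stable, and well posed because $1-G'(\infty)Q'(\infty)\ne0$ near $\theta$. The two data sequences are Gaussian with equal means and covariances, which proves (a).

Finally, (b) consists of $d$ affine equations in $\theta'$. If $d\le n+m$, they hold on a line through $\theta$. $\square$

Statement 2 relies on the controller order and the noise spectrum being unrestricted, as they are in Theorem 5. With a first-order reference, a linear loop reveals only the number $G(\lambda)$ in this local sense, while a saturating loop reveals all of $G$.

## 6 Sample complexity under saturation

A saturation that is rarely reached leaves the loop nearly linear. We now quantify the resulting cost.

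Fix $d=1$, $\lambda$, $h$ and a compact set $\mathcal T$ of parameter vectors of coprime pairs. Scaling $u$ and $y$ by a common factor leaves the plant unchanged, so we may normalize the correlation in (8). For $M\ge1$, let $\mathcal C(M,K)$ be the class of all loops that satisfy Assumptions 1, 2 and 4 and

$$\theta\in\mathcal T,\qquad|u(t)|\le M,\qquad|\mathbb E\{u(t)r(t)\}|\ge1.$$

This class imposes no bandwidth or smoothness restriction on the input.

**Theorem 10.**

1. Take $R=8\cdot5^{n+m}M$ in (6). There is $\kappa_1$, depending only on $n,m,\lambda,\mathcal T,K$, such that every loop in $\mathcal C(M,K)$ satisfies
$$\mathbb P\{|\hat\theta_N-\theta|>\varepsilon\}\le\frac{e^{\kappa_1M^2}}{N\varepsilon^2},\qquad0<\varepsilon\le1.$$
2. Suppose the interior of $\mathcal T$ contains a stable plant. There are positive constants $K_0,M_0,\varepsilon_0,\kappa_2$ with the following property. If $K\ge K_0$, $M\ge M_0$ and $N\le e^{\kappa_2M^2}$, then every estimator has error at least $\varepsilon_0$ with probability at least $1/3$, for some loop in $\mathcal C(M,K)$.

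*Proof of Statement 1.* By Lemmas 3 and 11 and Markov's inequality, it suffices to bound $s_0$ below by a constant that does not depend on $M$ or on the loop.

Fix $|\tilde\theta|=1$ and let $\chi$ be as in (7). By compactness and coprimeness, the coefficient norm of $\chi$ is bounded below. Write $\chi(\lambda x)=\chi_0\prod_i(x-x_i)$, so that $|\chi_0|\prod_i(1+|x_i|)\ge1/\kappa$.

Let $\mathcal E$ be the set of integers $j\ge2$ at distance less than $1/2$ from some $x_i$. It has at most $n+m$ elements. For every other $j\ge2$ we have $1+|x_i|\le4j|j-x_i|$, and hence $|\chi(j\lambda)|\ge j^{-(n+m)}/\kappa$. Put $F=\varphi^\top\tilde\theta$. Comparing Taylor coefficients in (7) gives $A(j\lambda)F[j]=\chi(j\lambda)U[j]$, so

$$|U[j]|\le\kappa j^{2n+m}|F[j]|,\qquad j\ge2,\ j\notin\mathcal E. \tag{11}$$

We next show that these coefficients of $U$ cannot all be small. For $l\in\mathcal E$, consider the operator

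$$(T_lU)(\xi)=\frac{U(\xi/2)-2^{-l}U(\xi)}{2^{-1}-2^{-l}}.$$

It preserves the coefficient of $\xi$, removes that of $\xi^l$, and does not increase the modulus of any other coefficient of positive degree. It multiplies the supremum over $\mathbb R$ by at most 5.

By (4), $|U|\le2M$ on $\mathbb R$. Also $U[0]=0$ and $|U[1]|=|\mathbb E\{ur\}|\ge1$. Applying all the operators $T_l$ and evaluating at $\xi=R/2$ yields

$$\sum_{j\ge2,\,j\notin\mathcal E}|U[j]|(R/2)^j\ \ge\ R/2-2\cdot5^{n+m}M\ \ge\ 1.$$

Combining this with (11) and the Cauchy–Schwarz inequality,

$$1\le\kappa\sum_jj^{2n+m}2^{-j}\,|F[j]|R^j\le\kappa\|F\|_R .$$

Thus $s_0\ge1/\kappa$. $\square$

*Proof of Statement 2.* Take a stable $\theta$ in the interior of $\mathcal T$. Let $Q(s)=6\lambda/(s+\lambda)$, let $v=0$, and let the measurement errors be white and Gaussian with covariance $I$. Since $d=1\le n+m$, the proof of Theorem 9 constructs a second linear loop with $\theta'\in\mathcal T$, $\theta'\ne\theta$, the same law of the data, and $\Phi_{\eta'}\succeq I/2$. In both loops $\mathbb E\{ur\}=Q(\lambda)=3$.

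Insert a saturation at level $M$ in both internal model controllers, feeding the saturated signal to the internal model. The inputs become $\operatorname{sat}_M(Qr)$ and $\operatorname{sat}_M(Q'r)$. Since $Qr$ and $Q'r$ are Gaussian and the plants are stable, this changes $(u,y)$ by at most $\kappa e^{-2\kappa_2M^2}$ in mean square, for some $\kappa_2>0$. In particular $\mathbb E\{ur\}\ge1$ for large $M$.

Both saturated loops satisfy Assumption 4 with a constant $K_0$ independent of $M$. To construct $\mathbf z^l_k$, replace the increments of $W$ before $t_k-lh$ by an independent copy, using a different copy for each $k$. The error is exponentially small in $l$, because all kernels decay exponentially and the saturation is 1-Lipschitz. The noise spectra are smooth and positive definite. Their Hermitian square roots represent the noises as two-sided moving averages with rapidly decaying coefficients, which we truncate at lag $l/2$.

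Conditionally on the path of $r$, the measured inputs and outputs of a saturated loop and of its linear version are Gaussian, with a common covariance that is at least $I/2$. The Kullback–Leibler divergence between the two data laws is therefore at most $\kappa Ne^{-2\kappa_2M^2}$.

The two linear versions have the same law. By Pinsker's inequality and the triangle inequality, the two saturated loops are within total variation distance $1/3$ when $N\le e^{\kappa_2M^2}$ and $M$ is large. Every test between them then errs with probability at least $1/3$ under one of the two. Le Cam's two-point argument [12] gives the claim with $\varepsilon_0=|\theta-\theta'|/2$. $\square$

## 7 Example

The quantities above can be computed exactly in a simple case. Take the test plant of [1],

$$G(p)=\frac{-0.25p+0.5}{0.5p^2+0.707p+1},$$

a first-order reference with $\lambda=1$, and a zero-mean Gaussian disturbance of any spectrum. Consider the controller $u=\sigma\big(Q(r-y+Gu)\big)$, where $\sigma$ is odd, $Q$ is stable and $Q(1)\ne0$.

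Then $u=\sigma(w)$, where $w=Q(r-v)$ is Gaussian with some variance $\varsigma^2$. The exponential weight shifts the mean of $w$ by $Q(1)\xi$, so

$$U(\xi)=\mathbb E\{\sigma(w+Q(1)\xi)\}.$$

By Lemma 2, $\mathbb E\{y_kH_j(r_k)\}=G(j)\,\mathbb E\{u_kH_j(r_k)\}$ for every $j\geq1$ and every sampling period.

- **Linear actuator.** Here $U(\xi)=Q(1)\xi$, and the instruments yield only $G(1)\approx0.1133$.
- **Relay.** Here $U(\xi)=\operatorname{erf}\big(Q(1)\xi/(\sqrt2\varsigma)\big)$, whose odd Taylor coefficients are all nonzero. The instruments $H_3,H_5,H_7$ add $G(3)\approx-0.0328$, $G(5)\approx-0.0440$ and $G(7)\approx-0.0411$. The four values determine the four parameters.
- **Saturation at level $M$.** The plant is again identifiable, but
$$U[3]=-\frac{Q(1)^3M}{3\sqrt{2\pi}\,\varsigma^3}\,e^{-M^2/(2\varsigma^2)},$$
which displays the exponential factor of Theorem 10.

## 8 Conclusions

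In a stationary loop with a Gauss–Markov reference, unknown intersample behavior need not prevent consistent identification. If the input is bounded and correlated with the reference, the samples determine the entire continuous-time plant. For ergodic data, one least-squares step then estimates any rational plant of known orders consistently. Under an unknown linear controller and the conditions of Theorem 9, each reference pole contributes exactly one interpolation condition.

The results do not cover signals synchronized with the sampler. We have not shown that (6) is statistically efficient, nor tested it numerically. The constants in the two exponents of Theorem 10 are not matched, and the upper one grows quickly with the plant order. No convergence rate is claimed for infinite-dimensional plants.

## Appendix

**Lemma 11.** Let Assumptions 1 and 2 hold.

1. Under Assumption 3, almost surely $\hat U\to U$ and $\hat Y\to Y$ uniformly on compact subsets of $\mathbb C^d$, and $\Delta_N\to0$.
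2. Under Assumption 4, $\mathbb E\Delta_N^2\le\kappa e^{\kappa R^2}/N$, where $\kappa$ depends only on $n$, $K$, $\mathbf O$, $\mathbf P$ and the reference model.

*Proof.* Homogeneous polynomials of different degrees are orthogonal, and $\mathcal D$ has norm at most $\kappa j$ on those of degree $j$. Hence $\|\mathcal D^iF\|_R\le\kappa\|F\|_{2R}$ for $i\le n$. It therefore suffices to control $\hat U-U$. The same arguments apply to $\hat Y-Y$.

Under Assumption 3, the ergodic theorem gives almost sure convergence on a countable dense set of points $\xi$. Applied to the integrable envelopes $|u_k|\sup_{|\xi|\le j}|\zeta_k(\xi)|$, $j\in\mathbb N$, it also shows that the entire functions $\hat U$ are locally bounded, uniformly in $N$. They are thus locally equicontinuous, and the convergence is uniform on compact sets.

Under Assumption 4, put $V_k=u_k\zeta_k(\xi)$, and form $\hat{\mathbf x}_k^l$, $\zeta^l_k$ and $V^l_k$ from $\mathbf z^l$. Hölder's inequality and the Gaussian marginals bound the $L^8$ norms of $1+\zeta_k$ and $1+\zeta_k^l$ by $e^{\kappa|\xi|^2}$. Also,

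$$|\zeta_k-\zeta_k^l|\le|\xi|\,|\hat{\mathbf x}_k-\hat{\mathbf x}^l_k|\,\big(|1+\zeta_k|+|1+\zeta^l_k|\big).$$

Another application of Hölder's inequality gives

$$\|V_k\|_{L^2}\le\kappa e^{\kappa|\xi|^2},\qquad\|V_k-V_k^l\|_{L^2}\le\kappa e^{\kappa|\xi|^2}/l^2.$$

Since $V^l_k$ and $V^l_{k+l+d}$ are independent, $|\operatorname{cov}(V_k,V_{k+l+d})|\le\kappa e^{\kappa|\xi|^2}/l^2$. Summing over lags,

$$\mathbb E|\hat U(\xi)-U(\xi)|^2\le\kappa e^{\kappa|\xi|^2}/N.$$

Integrating over the torus of radius $2R$ completes the proof. $\square$
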